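# A Short Proof of the Quadratic Expected Bounds for the Lexicographic Lemke Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd proved that the lexicographic Lemke algorithm takes at most quadratically many steps on average when its data are nondegenerate and have a sign-invariant distribution. We give a short proof of his two bounds under the same assumptions. For a linear complementarity problem of dimension $n$ the bound is $n(n+1)/4$. For a linear program with $m$ constraints and $p$ variables we obtain $(r^2+5r+2)/2$, where $r=\min\{m,p\}$, which is smaller than Todd's bound for all $m$ and $p$. The proof rests on one lemma about the signs of affine functions, and it evaluates the resulting sums by tossing a coin.

**Key words:** Average Running Time, Lemke's Algorithm, Simplex Algorithm, Linear Programming, Linear Complementarity Problem.

## 1. Introduction

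The linear complementarity problem with data $q\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$ asks for a solution of

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

The optimality conditions of the linear program

$$\max\ c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge0, \tag{2}$$

with $A$ of size $m\times p$, have this form, with $n=m+p$ and

$$q=\begin{pmatrix}b\\-c\end{pmatrix},\qquad M=\begin{pmatrix}0&-A\\A^T&0\end{pmatrix}. \tag{3}$$

Todd [11] studied a lexicographic version of Lemke's algorithm [6] on random data that are nondegenerate and sign-invariant. He bounded the expected number of steps by $n(n+1)/4$ for (1), and by

$$\min\{(m^2+5m+11)/2,\ (2p^2+5p+5)/2\} \tag{4}$$

for (2). We prove both results for the same algorithm and the same probabilistic models. The simplification concerns chiefly the second, where our argument also lowers (4) to $(r^2+5r+2)/2$, with $r=\min\{m,p\}$.

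Borgwardt [4] and Smale [10] gave early average-case analyses of the simplex method for rotationally symmetric data. Adler [1] and Haimovich [5] then showed that parametric simplex paths have linear expected length when the directions of the inequalities are chosen at random. Shamir [9] surveys this work.

Two other quadratic bounds date from the same time as Todd's. Adler and Megiddo [3] proved an $O(r^2)$ bound for the lexicographic self-dual method, with a matching lower bound in a more restrictive model; Megiddo [8] treats problem (1). Adler, Karp and Shamir [2] obtained the bound $2(r+1)^2$ for a parametric method that introduces the constraints one at a time. Their method is closely related to the self-dual one [7], but their bound does not imply (4).

Todd's proof of (4) examines the almost-complementary bases through which the algorithm passes. It determines the zero patterns of two kinds of basis inverse and derives four probability estimates. It then enumerates eight families of bases and combines the counts by binomial identities.

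We count ordinary simplex bases instead. Each is feasible on an interval of values of the artificial variable, and accounts for at most two steps. We look only at the *upper* end of this interval. The variable that vanishes there must be decreasing, which determines one more of the random signs and removes the exceptional cases. A single estimate then covers every basis other than the slack basis. Its terms are, up to simple factors, probabilities of disjoint events in a sequence of coin tosses. No binomial coefficient is needed, nor any division of the algorithm into stages.

Several ingredients are borrowed. The idea that one dominant column of a basis inverse determines the random signs is Todd's, and our Lemma 1 recasts the mechanism of his Lemmas 2 and 5. The final count in Section 3 is also his. Counting the sign patterns for which a given simplex basis lies on a parametric path goes back to [1], [2] and [5]. The coin-tossing argument is the familiar one behind Kraft's inequality.

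Section 2 recalls the algorithm. Section 3 proves the sign lemma and the bound for (1), and Section 4 treats linear programs. We do not consider the extension to oriented matroids sketched in [11].

## 2. The algorithm and its bases

Let $N=\{1,\dots,n\}$. We write $M_{UV}$ for the submatrix with rows $U$ and columns $V$, and regard an empty matrix as nonsingular. We abbreviate $K\cup\{k\}$ to $K+k$ and $K\setminus\{k\}$ to $K-k$. Both probabilistic models will guarantee the following property.

> **(ND)** Every real solution of $w=Mz+q$ in which at most one product $w_kz_k$ is nonzero has at least $n$ nonzero components.

The lexicographic Lemke algorithm is Lemke's algorithm for the system

$$w=Mz+q+td,\qquad w\ge0,\quad z\ge0,\quad t\ge0, \tag{5}$$

where $d=(\delta^n,\delta^{n-1},\dots,\delta)^T$ and $\delta>0$ is sufficiently small. For given data, we shall require $\delta$ to be small only finitely many times.

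By a *feasible basis* we mean a feasible basis of (5) that consists of $t$ and one variable from each pair $(w_k,z_k)$ except one, the *missing pair*. In a feasible basis, all basic variables are positive. Indeed, $t>0$ by (ND), so we may exchange the column of $t$ for $-q$, as in [11], and obtain a nonsingular matrix $B$ that does not involve $\delta$. The other basic variables are components of $tB^{-1}d$, and each component of $B^{-1}d$ is a nonzero polynomial in $\delta$.

If $q\ge0$, the algorithm takes no steps. Otherwise it starts at the feasible basis with $z=0$, obtained by lowering $t$ until some $w_\ell$ leaves at value zero. Each step brings in the partner of the variable that last left. The run ends when $t$ leaves or when no variable leaves. Since the feasible bases are nondegenerate, none is visited twice [6]. We count one step at each feasible basis visited, including the last. Thus *the number of steps is at most the number of feasible bases*, and this is all we need to know about the algorithm.

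Call $K\subseteq N$ a *complementary basis* if $M_{KK}$ is nonsingular. Its $k$th variable is $z_k$ for $k\in K$ and $w_k$ for $k\notin K$. Its basis matrix $D$ accordingly has $k$th column $-Me_k$ or $e_k$, where $e_k$ is the $k$th unit vector. Put $G=D^{-1}$. The values of the basic variables form the vector

$$\xi(t)=G(q+td),$$

and $T_K=\{t>0:\xi(t)\ge0\}$ is an interval. We say that $K$ *breaks at* $\ell$ if $\xi_\ell(t)=0$ for some $t\in T_K$.

Suppose that replacing $t$ by a member of the missing pair $(w_\ell,z_\ell)$ turns a feasible basis into a complementary basis $K$. Then $K$ breaks at $\ell$, and the pair $(K,\ell)$ determines the feasible basis.

We need only the positions of the nonzero entries of $G$. For $h\notin K$, column $h$ of $G$ is $e_h$. For $h\in K$, Cramer's rule and expansion along the unit columns of $D$ give

$$G_{kh}\ne0\iff
\begin{cases}
M_{K-h,\,K-k}\text{ is nonsingular},&\text{if }k\in K,\\
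M_{K-h+k,\,K}\text{ is nonsingular},&\text{if }k\notin K.
\end{cases} \tag{6}$$

Let $\pi(k)$ be the largest $h$ with $G_{kh}\ne0$.

## 3. The bound for linear complementarity problems

A *sign matrix* is a matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ with each $s_k=\pm1$. Todd's first model makes two assumptions.

**(a)** Almost surely, (ND) holds and $M_{UV}$ is nonsingular whenever $|U|=|V|$ and $|U\setminus V|\le1$.

**(b)** For each sign matrix $S$, the pair $(Sq,SMS)$ is distributed as $(q,M)$.

**Theorem 1.** *Under (a) and (b), the lexicographic Lemke algorithm takes at most $n(n+1)/4$ steps on (1) in expectation.*

Sign changes preserve nondegeneracy. By (b), we may therefore fix nondegenerate data $(q,M)$ and run the algorithm on $(Sq,SMS)$ with $S$ uniformly random. From now on, $D$ and $G$ refer to the fixed data, while $\xi$, $T_K$ and the feasible bases refer to the random data. The complementary bases are the same for all $S$.

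The basis matrix of $K$ for the random data is $SDS$, so

$$\xi(t)=SG(q+tSd). \tag{7}$$

By (ND), the vector $\alpha=Gq$ has no zero component. Put $\gamma_k=-G_{k,\pi(k)}/\alpha_k\ne0$. Neither $\alpha$ nor $\gamma$ depends on $S$ or $\delta$. Since later components of $d$ dominate earlier ones,

$$\xi_k(t)=s_k\alpha_k(1-t\rho_k),\qquad\text{where}\quad \rho_k=\gamma_k\,s_{\pi(k)}\,d_{\pi(k)}\,(1+O(\delta)). \tag{8}$$

Say that an event *fixes* a function of $S$ if the function is constant on that event. An event that fixes $\nu$ of the signs $s_k$ has probability at most $2^{-\nu}$.

**Lemma 1.** *Assume only (ND). The event that $K$ breaks at $\ell$ fixes*

1. *the sign $s_{\pi(\ell)}$;*
2. *the sign $s_k$, for each $k\ne\ell$ with $\pi(k)\le\pi(\ell)$;*
3. *the product $s_ks_{\pi(k)}$, for each $k$ with $\pi(k)>\pi(\ell)$.*

**Proof.** The break occurs at $t=1/\rho_\ell>0$, so $s_{\pi(\ell)}$ is the sign of $\gamma_\ell$. At this value of $t$ we have

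$$s_k\alpha_k(1-\rho_k/\rho_\ell)\ge0\qquad\text{for all }k.$$

Let $\delta\to0$ in (8). If $\pi(k)<\pi(\ell)$, the ratio $\rho_k/\rho_\ell$ tends to $0$. If $\pi(k)=\pi(\ell)$, it tends to $\gamma_k/\gamma_\ell$. If $\pi(k)>\pi(\ell)$, it tends to infinity with the sign of $\gamma_ks_{\pi(k)}$. The assertions follow, provided that $\gamma_k\ne\gamma_\ell$ when $k\ne\ell$ and $\pi(k)=\pi(\ell)=h$.

Suppose instead that $\gamma_k=\gamma_\ell=1/\tau$. Then components $k$ and $\ell$ of $G(q+\tau e_h)$ vanish. Hence $w=Mz+q+\tau e_h$ has a solution with at most $n-2$ nonzero components, no two in the same pair. Subtracting $\tau$ from $w_h$ contradicts (ND). ∎

**Proof of Theorem 1.** By (a), every subset of $N$ is a complementary basis. In each feasible basis, replace $t$ by the missing $z_\ell$. It then suffices to count the pairs $(K,\ell)$ such that $\ell\in K$ and $K$ breaks at $\ell$.

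Let $i=\max K$. By (a) and (6), $\pi(k)=i$ for all $k\le i$. By Lemma 1, a break at $\ell$ fixes $s_i$ and every $s_k$ with $k\le i$ and $k\ne\ell$.

Now fix $\ell$ and $i$. If $\ell=i$, there are $2^{i-1}$ sets $K$, and each breaks at $\ell$ with probability at most $2^{-i}$. If $\ell<i$, there are $2^{i-2}$ sets, and the probability is at most $2^{-(i-1)}$. So each of the $n(n+1)/2$ pairs $\ell\le i$ contributes at most $1/2$. ∎

## 4. The bound for linear programming

Let $(q,M)$ be given by (3). Todd's second model is as follows.

**(c)** Almost surely, all square submatrices of $A$ are nonsingular, each solution $(u,x)$ of $u+Ax=b$ has at least $m$ nonzero components, and each solution $(v,y)$ of $A^Ty-v=c$ has at least $p$.

**(d)** For all sign matrices $S_1$ and $S_2$, the triple $(S_1AS_2,S_1b,S_2c)$ is distributed as $(A,b,c)$.

**Theorem 2.** *Under (c) and (d), the lexicographic Lemke algorithm takes at most $(r^2+5r+2)/2$ steps on (2) in expectation, where $r=\min\{m,p\}$. In particular, the bound (4) holds.*

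Taking $w=(u,v)$ and $z=(y,x)$, we see that (c) implies (ND). Also, (d) implies (b). So we again fix the data and choose $S$ uniformly, and Lemma 1 applies.

Put $N_1=\{1,\dots,m\}$ and $N_2=\{m+1,\dots,n\}$. By (3) and (c), a square submatrix $M_{UV}$ is nonsingular exactly when its two off-diagonal blocks are square, that is, when

$$|U\cap N_1|=|V\cap N_2|. \tag{9}$$

The complementary bases are therefore the sets $K=R\cup C$ with $R\subseteq N_1$, $C\subseteq N_2$ and $|R|=|C|$.

Call the components of $u,x$ *primal* and those of $v,y$ *dual*. Each pair $(w_k,z_k)$ has one variable of each kind. The primal variables of $K$ are indexed by

$$X=(N_1\setminus R)\cup C,$$

and the condition $|R|=|C|$ says that there are exactly $m$ of them.

**Lemma 2.** *The number of feasible bases is at most $1+2\,\#\{K\ne\emptyset:T_K\ne\emptyset\}$.*

**Proof.** In (5), the primal columns vanish outside the rows $N_1$, and the dual columns vanish outside $N_2$. Thus a feasible basis has at most $m$ primal and at most $p$ dual variables, and $m+p-1$ of the two kinds together. Replacing $t$ by the appropriate member of the missing pair gives exactly $m$ primal variables, and hence a complementary basis $K$.

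The value of $t$ in the feasible basis is an endpoint of $T_K$, because some $\xi_\ell$ vanishes there and $\xi_\ell(0)\ne0$. Distinct feasible bases have distinct basic solutions, so at most two lead to any one $K$. At most one leads to $K=\emptyset$, for which all components of $\xi(t)=Sq+td$ are increasing. ∎

For a complementary basis $K=R\cup C\ne\emptyset$, define $i$ and $j$ by $i=\max R$ and $m+j=\max C$, and put

$$P=(\{1,\dots,i\}\setminus R)\cup C,\qquad Q=R\cup(\{m+1,\dots,m+j\}\setminus C).$$

Then $P\subseteq X$ and $Q\subseteq N\setminus X$, with $|P|=i$ and $|Q|=j$.

By (6) and (9), column $h$ of $G$ has support $X$ if $h\in R$, and support $N\setminus X$ if $h\in C$. Every other column $h$ is $e_h$. Consequently

$$\pi=i\ \text{ on }P,\qquad \pi=m+j\ \text{ on }Q,\qquad \pi(k)=k\ \text{ and }\ G_{kk}=1\ \text{ for }k\notin P\cup Q. \tag{10}$$

**Lemma 3.** *For each complementary basis $K\ne\emptyset$,*

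$$\Pr(T_K\ne\emptyset)\le i\,2^{-(i+j)}+j\,2^{-(m+j)}.$$

**Proof.** We first check that $T_K$ is bounded. Since $SMS$ is skew-symmetric, the solution at any $t\in T_K$ satisfies $0=z^Tw=z^T(Sq+td)$. For large $t$ this forces $z=0$. But for $k\in K$, the variable $z_k=\xi_k(t)$ vanishes for at most one $t$.

A nonempty $T_K$ therefore has a largest point, at which some decreasing component $\xi_\ell$ vanishes. By (7) and (10), each component $\xi_k$ with $k\notin P\cup Q$ has slope $d_k(1+O(\delta))>0$. Hence $\ell\in P\cup Q$.

For a given $\ell$, consider the event that $K$ breaks at $\ell$ and $\xi_\ell$ is decreasing. This event fixes $s_\ell$, because it implies $s_\ell\alpha_\ell=\xi_\ell(0)>0$. We now apply Lemma 1 and (10).

If $\ell\in P$, the event fixes $s_k$ for all $k\in P$, and in particular it fixes $s_{m+j}$. It also fixes $s_ks_{m+j}$, and hence $s_k$, for all $k\in Q$. Its probability is thus at most $2^{-(i+j)}$.

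If $\ell\in Q$, the event fixes $s_k$ for all $k\le m+j$, so its probability is at most $2^{-(m+j)}$.

Summing over $\ell$ gives the result. ∎

To add up these estimates, toss a fair coin repeatedly, and let $Y$ be the number of heads before the $p$th tail. For $\nu\ge1$, we have $Y\ge\nu$ exactly when the $\nu$th head comes within the first $\nu+p-1$ tosses. The first $\nu$ heads occupy a given set $H$ of $\nu$ positions with probability $2^{-\max H}$. Therefore

$$\sum_{H\subseteq\{1,\dots,\nu+p-1\},\ |H|=\nu}2^{-\max H}=\Pr(Y\ge\nu). \tag{11}$$

**Proof of Theorem 2.** By Lemmas 2 and 3, the expected number of steps is at most

$$1+\sum_{K\ne\emptyset}i\,2^{-(i-1+j)}+2\sum_{K\ne\emptyset}\ \sum_{\ell\in Q}2^{-(m+j)}.$$

In the first sum, fix $i$. The set $P$ then determines $K$. It consists of $i$ members of the list $1,\dots,i-1,m+1,\dots,n$, which has length $i+p-1$, and its last member is in position $i-1+j$. By (11), these terms total at most $i\Pr(Y\ge i)$.

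In the double sum, associate with $(K,\ell)$ the set $H=X+\ell\subseteq N$. It has $m+1$ elements, the largest being $m+j\ne\ell$. Since $H$ and $\ell$ determine $K$, each $H$ arises at most $m$ times. By (11), the double sum is at most $m\Pr(Y\ge m+1)$.

The expected number of steps is therefore at most

$$1+\sum_{i=1}^m i\Pr(Y\ge i)+2m\Pr(Y\ge m+1). \tag{12}$$

Replacing each probability by $1$ bounds (12) by $(m^2+5m+2)/2$.

For the bound in $p$, note that $Y$ is a sum of $p$ independent geometric variables, each with mean $1$ and variance $2$. Thus $\mathbb EY=p$ and $\mathbb EY^2=p^2+2p$. The quantity $m\Pr(Y\ge m+1)$ is at most $\sum_{i>m}i\Pr(Y\ge i)$, and by Markov's inequality it is also at most $\mathbb EY$. Using each estimate once, we bound (12) by

$$1+\sum_{i\ge1}i\Pr(Y\ge i)+\mathbb EY
=1+\mathbb E\,\frac{Y(Y+1)}2+\mathbb EY
=\frac{p^2+5p+2}{2}.$$

The smaller of the two bounds is $(r^2+5r+2)/2$. ∎
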